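# Threshold Calibration with Any Number of Classes: Reporting Every Large Probability at a Polynomial Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold calibration, proposed by Lopotenco and Dobriban, asks that the predicted probabilities above a level $a$ be jointly calibrated. The hope is that its difficulty is set by $J=\lceil 1/a\rceil-1$ rather than by the number of classes $K$. The obstacle is that there are about $K^J$ possible lists of large classes. We show that the property can nevertheless be enforced with no dependence on $K$, even when every class of frequency above $a$ must be reported. On an arbitrary sequence of labels, possibly from an infinite set, our forecaster reaches error $\varepsilon$ in $\widetilde O(\varepsilon^{-(J+2)})$ rounds. Earlier methods give bounds that are either polynomial in $K$ or exponential in $1/\varepsilon$. We also prove that $\Omega(\varepsilon^{-2(J-1)/3})$ rounds are necessary. For i.i.d. data and $G$ groups, with $G$ at least polylogarithmic in $1/\varepsilon$, we show that the minimax sample complexity is $\min\{K,G,\varepsilon^{-2}\}^J\varepsilon^{-(J+2)}$ up to logarithmic factors.

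## 1 Motivation

A system that chooses among many diagnoses, products or words usually shows its user only the likely ones. Lopotenco and Dobriban [1] proposed to calibrate this part of the prediction: given the list of classes whose predicted probability is at least $a$, and given those probabilities, each listed class should occur as often as announced. They gave a consistent estimator of the resulting error. They asked for methods that enforce the property and its multi-group version, and for a theory whose effective dimension is about $1/a$ instead of $K$.

We ask how much data it takes to make the large probabilities trustworthy, and whether this amount stays bounded as $K$ grows.

### 1.1 Why existing guarantees can be inadequate

**Threshold calibration alone can be met by silence.** If $K>1/a$, the uniform prediction lists no class and is threshold calibrated. A user also needs to trust the absence of an alert. We therefore require, in addition, that no unlisted class has conditional frequency above $a$.

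**Partitioning pays for every list.** At resolution $\varepsilon$, the partition in [1] has of order $K^J\varepsilon^{-J}$ cells. Classical calibration methods [2, 3] applied to these cells give a bound of about $K^J\varepsilon^{-(J+2)}$ rounds. For $a=0.1$, the first factor is $K^9$. Huang et al. [4] discover their forecasts from the data, but their improvement needs the label distributions to lie near a low-dimensional affine space, and their rate is still polynomial in $K$.

**Dimension-free methods are exponentially slow.** Recent work on full calibration [5–8] removes the dependence on $K$ for Euclidean error. The best bound is $\exp(O(1/\varepsilon))$ rounds [7], and this is optimal for outcomes in the Euclidean ball [8]. To our knowledge, no earlier result is both polynomial in $1/\varepsilon$ and free of $K$ for the problem studied here.

## 2 Complete threshold calibration

Fix $a\in(0,1)$. Let $X\in\mathcal X$ be features, and let the label $Y$ lie in a countable set of $K$ classes, where $1/a<K\le\infty$. At most
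$$J=\lceil 1/a\rceil-1$$
classes can have probability strictly above $a$. Throughout, $c$ and $C$ denote positive constants that depend only on $a$ and may change from line to line.

**Reports.** A *report* is a pair $v=(S,p)$, where $S$ is a set of *listed* classes, $p\in[a,1]^S$, and $\sum_{k\in S}p_k\le1$. Reports are exactly the outputs of the threshold selector of [1], together with the selected probabilities. Indeed, since $K>1/a$, the unassigned mass can be spread so that every other class receives less than $a$.

The *residual* of a report under a label distribution $q$ has coordinates
$$\mathrm{res}_k(v,q)=\begin{cases}q_k-p_k,&k\in S,\\ (q_k-a)_+,&k\notin S.\end{cases}$$
For instance, take $a=0.3$ and $q=(0.5,0.4,0.1,0)$. The report $(\{1,2\},(0.5,0.4))$ has residual zero. The report $(\{1\},0.5)$ is right about what it lists, but it misses class 2 and has residual $(0,0.1,0,0)$.

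A predictor maps $X$ to a report $V$, possibly using independent randomness.

**Definition 1** (Complete threshold calibration)**.** *A predictor is* completely threshold-$a$ calibrated *if $\mathrm{res}(V,\mathbb P(Y=\cdot\mid V))=0$ almost surely.*

The condition on listed classes is the definition in [1]. The condition on unlisted classes rules out missed alerts.

## 3 Measuring and enforcing complete threshold calibration

### 3.1 Calibration error

As in multicalibration [9], let $\mathcal G$ be a family of $G$ subsets of $\mathcal X$, called groups, which includes $\mathcal X$. Define
$$\mathrm{ECE}_g^2=\mathbb E\Big[\mathbf 1\{X\in g\}\,\big\|\mathrm{res}\big(V,\mathbb P(Y=\cdot\mid V,X\in g)\big)\big\|_2^2\Big].$$
This is at most 2. We write $\mathrm{ECE}=\mathrm{ECE}_{\mathcal X}$, which is at least the threshold $\ell_2$-ECE of [1].

The error controls decisions. Suppose that acting on class $k$ costs $c_k\ge a$ and earns 1 if $Y=k$. A user who acts on the listed classes with $p_k>c_k$ loses at most $|\mathrm{res}_k|$ on class $k$, compared with the best use of the report. The total expected loss is at most $\sqrt{2J+1}\,\mathrm{ECE}$, for all such costs at once.

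We consider two settings.

- **Sequential.** In round $t\le n$, the forecaster sees $x_t$ and chooses a distribution $\pi_t$ over reports. An adversary chooses $y_t$ knowing the past and $\pi_t$, but not the draw $v_t\sim\pi_t$. The error is computed under the empirical distribution of $(x_t,v_t,y_t)_{t\le n}$.
- **Batch.** A learner maps $n$ i.i.d. copies of $(X,Y)$ to a possibly randomized predictor. The error is computed under the population distribution.

### 3.2 A watch-list forecaster

Fix an integer $m\ge2$ and let $h=(1-a)/m$. The *grid* is $\{a,a+h,\dots,a+(m-1)h\}$. The forecaster keeps a growing set of *open* reports. Each open report $v$ has a *watch list* $W(v)$ of unlisted classes, initially empty.

Let $N_{g,v}$ count the rounds so far with $x_t\in g$ and $v_t=v$, and let $N_{g,v}(k)$ count those that also have $y_t=k$. We omit $g$ when $g=\mathcal X$.

For each group $g$ and open report $v=(S,p)$, the forecaster maintains the following *tests*, which are functions $r$ of the label:
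$$\mathbf 1\{y=k\}-p_k-h\quad\text{and}\quad p_k-\mathbf 1\{y=k\}\quad(k\in S),\qquad\quad \mathbf 1\{y=k\}-a\quad(k\in W(v)).$$
Each test has one weight $w_{r,\eta}$ for every $\eta\in\mathcal E=\{2^{-1},\dots,2^{-\lceil\log_2n\rceil}\}$. The weight equals 1 when the test is created. Using the current weights, set
$$A(x,v,y)=\sum_{g\ni x}\ \sum_{\text{tests } r\text{ of }(g,v)}\ \sum_{\eta\in\mathcal E}\eta\,w_{r,\eta}\,r(y).$$

**Algorithm 1** (Watch-list forecaster). Open the empty report. For $t=1,\dots,n$:

1. Choose $\pi_t$ on the open reports such that $\sum_v\pi_t(v)A(x_t,v,y)\le0$ for every class $y$.
2. Announce $v=v_t\sim\pi_t$, observe $k=y_t$, and update the counts.
3. For each $g\ni x_t$, each test $r$ of $(g,v)$ and each $\eta$, multiply $w_{r,\eta}$ by $1+\eta r(k)$.
4. Suppose $k$ is neither listed in $v$ nor in $W(v)$, and
$$N_v(k)>N_v/m^2\quad\text{and}\quad N_{g,v}(k)>aN_{g,v}\ \text{ for some }g\in\mathcal G.\tag{1}$$
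Then add $k$ to $W(v)$. Open every report with at most $J$ classes that is obtained from $v$ by listing $k$ at a grid value.

We show below that Step 1 is always feasible. Classes not yet observed all give the same constraint, so Step 1 is a linear program with at most $1+nm$ variables and $n+1$ class constraints. The algorithm never uses $K$.

### 3.3 Guarantees

**Theorem 1** (A rate free of $K$)**.** *Let $n\ge3$ and $\delta\in(0,1)$, and set*
$$B=\min\big\{K,\ (1+\log n)\,G/a,\ (1+\log n)\,m^2\big\},\qquad L=\log(5GJmn^2/\delta).$$
*Against every adversary, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\max_{g\in\mathcal G}\mathrm{ECE}_g^2\le\frac{4J}{m^2}+\frac{128\,JL\,(Bm)^J}{n}.$$
*In particular, for $G=1$, a suitable $m$, and every $K\le\infty$,*
$$\mathrm{ECE}\le C\log(n/\delta)\,n^{-1/(J+2)}.$$

Up to the logarithm, this is the classical grid rate for full calibration with only $\lceil1/a\rceil$ classes.

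In the batch setting we determine the sample complexity. Let $n^*(\varepsilon,K,G)$ be the least $n$ with the following property: for every feature space and every family of at most $G$ groups, some learner achieves $\mathbb E\max_g\mathrm{ECE}_g^2\le\varepsilon^2$ under every distribution.

**Theorem 2** (Minimax sample complexity)**.** *Let $\varepsilon\le c$ and $G\ge C\log^3(1/\varepsilon)$, and put $K_*=\min\{K,G,\varepsilon^{-2}\}$. Then*
$$\frac{c\,K_*^J\,\varepsilon^{-(J+2)}}{\log^J(1/\varepsilon)}\ \le\ n^*(\varepsilon,K,G)\ \le\ C\,K_*^J\,\varepsilon^{-(J+2)}\log^{J+1}(G/\varepsilon).$$
*The upper bound holds for all $G\ge1$.*

Thus additional classes stop being costly once $K$ reaches $\min\{G,\varepsilon^{-2}\}$. For bounded $K$, the exponent $J+2$ agrees with that of Collina et al. [10] for $J$-dimensional means. For unbounded $K$, it rises from $J+2$ to $3J+2$ as the number of groups grows to $\varepsilon^{-2}$.

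In the sequential setting, an exponent of order $1/a$ is necessary even without features or groups.

**Theorem 3** (Lower bound without groups)**.** *Let $J\ge2$ and $K\ge Cn^2$. For every forecaster there is a fixed label sequence on which $\mathbb E[\mathrm{ECE}^2]\ge c\,n^{-3/(J-1)}$.*

With infinitely many classes, the optimal number of rounds therefore lies between $\varepsilon^{-2(J-1)/3}$ and $\varepsilon^{-(J+2)}$, up to logarithmic factors.

Finally, the threshold itself matters. Selectors that keep the top label [11], the top few labels, or a fixed share of the mass always name a most likely class $k_t$. A complete version of any of them must make
$$\mathrm{Top}_n=\frac1n\sum_k\max_l\sum_{t:k_t=k}\big(\mathbf 1\{y_t=l\}-\mathbf 1\{y_t=k\}\big)$$
small. A lower bound of Dagan et al. [12] implies that this is impossible at any polynomial rate free of $K$.

**Proposition 1.** *For large $n$ and $K=n^2$, every forecaster has $\mathbb E[\mathrm{Top}_n]\ge c/\log^6n$ on some label sequence.*

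The supplementary material contains all proofs.

## 4 Proof sketch of Theorem 1

**Few classes are ever watched.** Give the $i$-th term of a label sequence weight $1/i$. A class that exceeds frequency $a$ on some prefix collects weight more than $a$. The total weight is at most $1+\log n$, so there are only $O(a^{-1}\log n)$ such classes. This bounds every watch list by $B$. A report is extended at most $J$ times, so at most $2(Bm)^J$ reports are ever open.

**The open reports answer every label distribution.** Given $q$, start at the empty report. While some watched class has probability above $a$, add it to the report with its rounded probability. The walk stops within $J$ steps, at an open report whose tests all have nonpositive mean under $q$. That report may omit a class that is large under $q$. However, such a class is unwatched, so it has caused almost no error yet.

**From answers to calibration.** The minimax theorem turns these answers into the distribution in Step 1. The total weight is then a supermartingale, which controls all tests at once. This last part is standard: it combines the minimax approach to multicalibration [13, 3] with the multiplicative update of [14].

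## 5 Discussion

For fixed $a$, complete threshold calibration can be enforced at a polynomial rate however many classes there are. The corresponding requirement for the top label cannot. This gives a statistical reason to select classes by a threshold, in addition to the practical reasons in [1].

Several questions remain. First, without groups we determine the sequential exponent only up to a factor that tends to $3/2$ as $a\to0$. Second, our batch predictors are randomized, and we do not know whether deterministic ones attain the same rate. Third, a given classifier can inform our procedure through the groups, but we do not guarantee that its risk is preserved.

---

# Supplementary Materials

## 1 Proof of Theorem 1

**Count the open reports.** Consider a sequence of at most $n$ labels, and give its $i$-th term weight $1/i$. If a class makes up more than a fraction $b$ of the first $s$ terms, those occurrences have total weight more than $bs/s=b$. Hence at most $(1+\log n)/b$ classes ever exceed the fraction $b$.

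Apply this to the rounds with report $v$, taking $b=m^{-2}$. Apply it also, for each $g$, to the rounds with report $v$ and $x_t\in g$, taking $b=a$. By (1), $|W(v)|\le B$.

Every nonempty open report extends an open report by one watched class and one of $m$ values. So the number of open reports is at most $\sum_{j=0}^J(Bm)^j\le2(Bm)^J$.

Each round adds at most one class to one watch list, so there are also at most $1+nm$ open reports. The number of weights ever created is therefore at most
$$G\big(2J(1+nm)+n\big)|\mathcal E|\le\Phi_0:=5GJmn^2.$$

**Step 1 is feasible.** Fix a label distribution $q$. Consider the open reports with $p_k<q_k\le p_k+h$ for all listed $k$. The empty report is one of them. Choose one, $v$, that lists the most classes.

Suppose some $k\in W(v)$ has $q_k>a$. Extend $v$ by listing $k$ at the grid value $p_k$ with $p_k<q_k\le p_k+h$. All classes in the extension have probability above $a$ under $q$. So there are at most $J$ of them, and their listed values sum to at most 1. Step 4 has therefore opened this extension, which contradicts the choice of $v$.

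Thus every test of $v$ has nonpositive mean under $q$. The weights are positive, so $\mathbb E_{y\sim q}A(x,v,y)\le0$. The matrix $A(x,\cdot,\cdot)$ has finitely many rows and finitely many distinct columns, and the minimax theorem gives the required $\pi_t$.

**Control all tests.** Let $\Phi_t$ be the sum of the existing weights after round $t$, plus $\Phi_0$, minus the number of existing weights. Then $\Phi_t$ is at least every existing weight, and creating a weight does not change it. Also $\Phi_t-\Phi_{t-1}=A(x_t,v_t,y_t)$.

By Step 1, $\Phi_t$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta$ every weight stays at most $\Phi_0/\delta=e^L$. We work on this event.

Suppose a test $r$ has been updated $N$ times, and let $R$ be the sum of $r(y_t)$ over those rounds. We have $|r|\le1$, and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. Hence $R\le L/\eta+\eta N$ for every $\eta\in\mathcal E$. If $N\ge4L$, choose $\eta$ between $\frac12\sqrt{L/N}$ and $\sqrt{L/N}$. Otherwise use $R\le N$. In both cases,
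$$R\le3\sqrt{LN}.\tag{2}$$

**Bound the residuals.** Fix $g$ and $v$ with final count $N_{g,v}\ge1$. Let $\mathrm{res}_k$ be the residual of $v$ under the frequencies $N_{g,v}(\cdot)/N_{g,v}$. We claim that for every class $k$,
$$N_{g,v}\,|\mathrm{res}_k|\le\sqrt{N_{g,v}}\,\Big(\sqrt{N_v}/m+4\sqrt L\Big).\tag{3}$$
If $k$ is listed, both of its tests existed before $v$ was first used. By (2), the left side is at most $hN_{g,v}+3\sqrt{LN_{g,v}}$, and (3) follows.

Now let $k$ be unlisted. Condition (1) can become true for $k$ only in a round with $(v_t,y_t)=(v,k)$, when Step 4 checks it. So (1) is false at the end of every round after which $k\notin W(v)$. At the last such time, the excess $N_{g,v}(k)-aN_{g,v}$ is either nonpositive or at most
$$\min\{N_{g,v},N_v/m^2\}\le\sqrt{N_{g,v}N_v}/m.$$
This bound only grows when we substitute the final counts. The round that adds $k$ to $W(v)$, if there is one, raises the excess by at most 1. By (2), all later rounds together raise it by at most $3\sqrt{LN_{g,v}}$. This proves (3).

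At most $J$ listed classes and $J$ unlisted classes have nonzero residual. Squaring (3) and summing over the open reports gives
$$n\,\mathrm{ECE}_g^2\le\sum_v2J\big(2N_v/m^2+32L\big)\le4Jn/m^2+128JL(Bm)^J.$$

For the last statement, put $s=n^{1/(J+2)}/\log(n/\delta)$. If $s<1$, the claim follows from $\mathrm{ECE}^2\le2$. Otherwise take $m=1+\lfloor s\rfloor$. Then $Bm\le Cn^{1/(J+2)}$ and $L\le C\log(n/\delta)$, which gives the claim. ∎

## 2 Proof of Theorem 2

### 2.1 Upper bound

We use the usual online-to-batch conversion [13, 10]. Run Algorithm 1 on the sample, with a fixed rule for choosing the solution in Step 1. Let $\pi_t(\cdot\mid x)$ be the distribution it would use in round $t$ if $x_t=x$. The predictor draws $t$ uniformly from $[n]$, and then draws $V\sim\pi_t(\cdot\mid X)$. For this predictor, put
$$\tilde N_{g,v}=n\,\mathbb P(X\in g,V=v),\qquad \tilde N_{g,v}(k)=n\,\mathbb P(X\in g,V=v,Y=k).$$
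Each count $N$ is a sum of $n$ indicators, and the corresponding $\tilde N$ is the sum of their conditional means given the past. For $|\eta|\le1$ we have $e^\eta\le1+\eta+\eta^2$, so
$$\mathbb E\exp\{\eta(N-\tilde N)-\eta^2\tilde N\}\le1.$$

Index the reports by their order of opening, and the listed classes by their position in the report. Apply Markov's inequality with a union bound over $\pm\eta\in\mathcal E$, the groups, the $1+nm$ report indices, and the following counts:

- the total count;
- the counts of the at most $J$ listed classes;
- the counts of the at most $n$ classes with $\mathbb P(Y=k)\ge1/n$.

Optimizing $\eta$ shows that, with probability at least $1-\delta$, all these counts satisfy
$$|N-\tilde N|\le C\Big(\sqrt{L\tilde N_{g,v}}+L\Big).\tag{4}$$

Assume (3) and (4), and let $\widetilde{\mathrm{res}}_k$ be the population residual. We claim that
$$\tilde N_{g,v}\,\widetilde{\mathrm{res}}_k^{\,2}\le C(N_v/m^2+L).$$
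This is immediate if $\tilde N_{g,v}<L$. If $k$ is unlisted and $\mathbb P(Y=k)<1/n$, the left side is at most $\tilde N_{g,v}(k)\le1$. In the remaining cases, (4) gives $N_{g,v}\le C\tilde N_{g,v}$ and
$$\tilde N_{g,v}|\widetilde{\mathrm{res}}_k|\le N_{g,v}|\mathrm{res}_k|+C\sqrt{L\tilde N_{g,v}},$$
where the first term is zero if $N_{g,v}=0$. The claim then follows from (3).

Summing as before, with probability at least $1-2\delta$,
$$\max_g\mathrm{ECE}_g^2\le C\big(m^{-2}+L(Bm)^J/n\big).$$
Take $\delta=\varepsilon^2/8$ and $m=\lceil C/\varepsilon\rceil$, so that $B\le CK_*\log n$. For the stated $n$, with a large enough constant, the right side is at most $\varepsilon^2/2$. The failure event contributes at most $4\delta=\varepsilon^2/2$ to the expectation.

### 2.2 Lower bound

We construct groups that force the report to identify the feature vector. Calibration then requires learning a separate sign for each feature vector.

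**Approximate the order of integers.** The following is a version of the dyadic construction in [10].

**Lemma 1.** *Let $m=2^d$ with $d\ge1$, and let $R=32d^3$. There are functions $\phi_r,\psi_r:\{0,\dots,m-1\}\to\{\pm1\}$, $r\le R$, such that*
$$s(i,i')=\frac d{2R}\sum_{r\le R}\big[\psi_r(i)\phi_r(i')-\phi_r(i)\psi_r(i')\big]$$
*satisfies $|s(i,i')-\mathrm{sign}(i-i')|\le1/2$ and $s(i,i)=0$ for all $i,i'$.*

*Proof.* Draw $\ell$ uniformly from $[d]$, and assign independent uniform signs to the binary strings of length $\ell-1$. Let $\phi(i)$ be the sign assigned to the $\ell-1$ leading binary digits of $i$. Let $\psi(i)=\phi(i)$ if the $\ell$-th digit is 1, and $\psi(i)=-\phi(i)$ otherwise.

The variable $\frac d2[\psi(i)\phi(i')-\phi(i)\psi(i')]$ lies in $[-d,d]$. Its mean is $\mathrm{sign}(i-i')$, since only the first digit at which $i$ and $i'$ differ contributes. Take $R$ independent copies. By Hoeffding's inequality, the probability that some pair violates the bound is at most $2\cdot4^de^{-4d}<1$. ∎

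**The distributions.** Let $\gamma=(1-Ja)/(4J)$, so that $0<\gamma\le a$. Let $d$ be the largest integer with $d2^d\varepsilon\le\gamma/(480J)$. Set
$$m=2^d,\qquad\beta=3\varepsilon,\qquad H=\Big\lfloor\min\Big\{\frac{K-1}J,\frac G{4J},\frac{\gamma^2}{32J\varepsilon^2}\Big\}\Big\rfloor.$$
Then $m\ge c/(\varepsilon\log(1/\varepsilon))$, $\beta\le\gamma/(4m)$, and $H\ge\max\{1,cK_*\}$.

We use the classes $(j,k)\in[J]\times[H]$ and one more class, called 0. The feature vector $X=(\kappa,I)$ is uniform on $[H]^J\times\{0,\dots,m-1\}^J$, a set of size $Q=(Hm)^J$. Put $\mu(i)=a+2\gamma+\gamma i/m$. For signs $\theta\in\{\pm1\}^Q$, let
$$\mathbb P\big(Y=(j,\kappa_j)\mid X\big)=\mu(I_j)+\beta\theta_X\mathbf 1\{j=1\},\qquad j\in[J].$$
These probabilities are at least $a+\gamma$. Class 0 receives the remaining mass, which is at least $\gamma/2$.

**The groups.** Take $\mathcal X$ and, for each $j$:

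- the sets $\{\kappa_j=k\}$ for $k\in[H]$;
- the $2\lceil\log_2H\rceil$ sets obtained by fixing one binary digit of $\kappa_j-1$;
- the sets $\{\phi_r(I_j)=1\}$ and $\{\psi_r(I_j)=1\}$ for $r\le R$.

There are at most $1+3JH+64Jd^3\le G$ groups.

**A calibrated report identifies $X$.** Suppose a predictor has $\max_g\mathrm{ECE}_g\le2\varepsilon$ under some $\theta$. Fix $j$.

On the group $\{\kappa_j=k\}$, a report that omits $(j,k)$ has a residual of at least $\gamma$. Summing over $k$,
$$\mathbb P\big(V\text{ omits }(j,\kappa_j)\big)\le4H\varepsilon^2/\gamma^2\le1/(8J).\tag{5}$$
If $V$ lists $(j,k)$ with $k\ne\kappa_j$, then $X$ lies in a digit group on which $(j,k)$ never occurs. The residual there has magnitude at least $a$. For small $\varepsilon$, this gives
$$\mathbb P\big(V\text{ lists some }(j,k)\text{ with }k\ne\kappa_j\big)\le8\lceil\log_2H\rceil\varepsilon^2/a^2\le\varepsilon.\tag{6}$$

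If $V$ lists a class of the form $(j,k)$, let $(j,\hat\kappa_j)$ be the first one and let $\hat p$ be its listed probability. Let $\hat I_j$ minimize $|\mu(i)-\hat p|$ over $i$. Put $U=\mathbf 1\{Y=(j,\hat\kappa_j)\}-\hat p$, and put $U=0$ if no such class is listed.

For every group $g$ and every function $b$ with $|b|\le1$, Cauchy–Schwarz gives $|\mathbb E[b(V)\mathbf 1\{X\in g\}U]|\le2\varepsilon$. Each of $\phi_r(I_j)$ and $\psi_r(I_j)$ equals $2\cdot\mathbf 1\{X\in g\}-1$ for some group $g$. Hence
$$\mathbb E[s(I_j,\hat I_j)U]\le6d\varepsilon.$$

Suppose $\hat\kappa_j=\kappa_j$ and $\hat I_j\ne I_j$. Then $\mathbb E[U\mid X,V]$ has the sign of $I_j-\hat I_j$ and magnitude at least $\gamma/(2m)-\beta\ge\gamma/(4m)$. So the conditional mean of $sU$ is at least $\gamma/(8m)$. If $\hat I_j=I_j$, then $sU=0$. If $\hat\kappa_j\ne\kappa_j$, then $sU\ge-3/2$. Using (6),
$$\mathbb P(\hat\kappa_j=\kappa_j,\ \hat I_j\ne I_j)\le\frac{8m}\gamma\Big(6d+\frac32\Big)\varepsilon\le\frac1{8J}.\tag{7}$$

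Let $\hat x(V)=(\hat\kappa,\hat I)$ when all its coordinates are defined. This map does not depend on $\theta$. By (5)–(7), $\mathbb P(\hat x(V)=X)\ge1/2$ for small $\varepsilon$.

**The signs must be learned.** For any predictor, define
$$\alpha_x=\mathbb E\big[\mathbf 1\{\hat x(V)=x\}\,\mathbb P(X=x\mid V)^2\big]\le1/Q.$$
These numbers depend on the predictor but not on $\theta$. By Jensen's inequality, $\sum_x\alpha_x\ge\mathbb P(\hat x(V)=X)^2$.

Suppose a learner has $\mathbb E\max_g\mathrm{ECE}_g^2\le\varepsilon^2$ for all $\theta$, and draw $\theta$ uniformly. By Markov's inequality, its predictor has error at most $2\varepsilon$ with probability at least $3/4$. Hence $\mathbb E\sum_x\alpha_x\ge3/16$.

Let $\mathcal D$ consist of the sample and the learner's randomness. The likelihood factorizes over $x$, so the signs are independent given $\mathcal D$. If $\hat x(V)=x$, the residual of $V$ at class $(1,\hat\kappa_1)$ is affine in $\theta$, with coefficient $\beta\,\mathbb P(X=x\mid V)$ on $\theta_x$. Therefore
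$$\mathbb E[\mathrm{ECE}^2\mid\mathcal D]\ge\beta^2\sum_x\alpha_x\mathrm{Var}(\theta_x\mid\mathcal D)\ge\beta^2\Big(\sum_x\alpha_x-\frac1Q\sum_x\big|\mathbb E[\theta_x\mid\mathcal D]\big|\Big).$$

The mean of $|\mathbb E[\theta_x\mid\mathcal D]|$ is the total variation distance between the laws of the sample given $\theta_x=1$ and given $\theta_x=-1$. With the other signs fixed, the $\chi^2$ divergence for one observation is at most
$$Q^{-1}(2\beta)^2(1/a+2/\gamma)\le12\beta^2/(\gamma Q).$$
This also bounds the Kullback–Leibler divergence. By Pinsker's inequality and convexity, the distance is at most $\sqrt{6n\beta^2/(\gamma Q)}$.

If this were at most $1/16$, we would get $\varepsilon^2\ge\beta^2/8=9\varepsilon^2/8$, which is false. Hence $n\ge cQ/\varepsilon^2$, and the lower bound follows from $Q=(Hm)^J$. ∎

## 3 Proof of Theorem 3

Trees of labels appear in the lower bounds of [12, 15, 5], and early stopping appears in [16]. Here each class has two roles. Its identity marks a block of rounds, and its probability increases across the sub-blocks.

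**The adversary.** Set
$$D=J-1,\qquad m=\lceil(2n)^{1/D}\rceil,\qquad\gamma=\frac{1-Ja}{2J^2},\qquad\rho=\frac1{4Dm}.$$
Take a complete ordered $m$-ary tree of depth $D$, which has at most $Cn$ nodes. Reserve a class 0. Assign distinct classes to the nodes uniformly at random, from a set of $K'=\lceil C_0n^2\rceil$ other classes, where $C_0$ is chosen below. We identify each node with its class.

Each leaf defines a label distribution. An ancestor at depth $j<D$, whose $i$-th child lies on the path to the leaf, has probability
$$a+(2(J-j)-1)\gamma+\gamma i/m.$$
The leaf has probability $a+\gamma$. These probabilities sum to at most $Ja+J(J+1)\gamma\le1$, and class 0 receives the rest. Along the path, each node's probability exceeds its child's by at least $\gamma$.

Mark each non-root node independently with probability $\rho$. Delete the later siblings of every marked node, together with their subtrees. Let $q_t$ be the distribution of the $t$-th surviving leaf, or the point mass at class 0 if the leaves have run out. Draw $y_t\sim q_t$ independently.

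Each leaf is deleted with probability at most $Dm\rho=1/4$. By Markov's inequality, the event $\mathcal A$ that at least $n$ leaves survive has probability at least $1/2$.

For a node $u$, let $T_u$ be the interval of rounds whose leaf lies in the subtree of $u$. Let $\tau_u$ be the number of rounds whose leaf lies in or before that subtree. Neither $\tau_u$ nor $q_1,\dots,q_{\tau_u}$ depends on the mark of $u$.

**Average over the labels.** The adversary ignores the forecasts. It therefore suffices to bound $\varepsilon^2:=\mathbb E[\mathrm{ECE}^2]$ from below for each deterministic forecaster. Such a forecaster has finitely many possible reports.

Let $\pi_t(v)$ be the probability of $v_t=v$ given the classes and the marks. It is a function of $q_1,\dots,q_{t-1}$. The *mass* of a set of rounds, for the report $v$, is the sum of $\pi_t(v)$ over the set. Write $\langle f\rangle_v=\sum_t\pi_t(v)f_t$ and $N_v=\langle1\rangle_v$, so that $\sum_vN_v=n$.

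Let $e_v$ be the maximum of $0$, of $|\langle q(k)-p_k\rangle_v|$ over listed $k$, and of $\langle q(k)-a\rangle_v$ over unlisted $k$. Each bracket is the conditional expectation of the corresponding empirical sum. By Cauchy–Schwarz, with $0/0=0$,
$$\mathbb E\sum_ve_v^2/N_v\le n\varepsilon^2,\qquad\mathbb E\sum_ve_v\le n\varepsilon.\tag{8}$$

The next lemma says that any error which a mark would make permanent is small.

**Lemma 2.** *Given the classes of the nodes, choose a set of reports. For each chosen $v$, choose a node $z$ whose parent is listed in $v$. Let $N_v'$ be the mass of the rounds $t\le\tau_z$. Suppose that $Z_v\in[0,N'_v]$ does not depend on the mark of $z$, and that $Z_v\le e_v$ whenever $z$ is marked. Then $\mathbb E\sum_vZ_v\le Cn\sqrt m\,\varepsilon$.*

*Proof.* If $z$ is marked, its parent has probability zero after round $\tau_z$. Since the parent is listed, $aN_v\le N_v'+e_v$. Hence
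$$\frac{e_v^2}{N_v}\ge\frac{ae_v^2}{N'_v+e_v}\ge\frac{aZ_v^2}{2N_v'}.$$
The mark of $z$ is independent of $(Z_v,N'_v)$, so (8) gives $\mathbb E\sum_vZ_v^2/N_v'\le2n\varepsilon^2/(a\rho)$. Apply Cauchy–Schwarz, using $\sum_vN'_v\le n$. ∎

**Reports that omit an ancestor.** On $\mathcal A$, a report that omits the root has $\gamma N_v\le e_v$.

Suppose instead that $v$ lists a node $u$ but not its parent $u'$. In every round, $q_t(u')\ge(1+\gamma)q_t(u)$. Thus $aN_v+e_v\ge(1+\gamma)(aN_v-e_v)$. In both cases, $N_v\le Ce_v$.

For each remaining report $v$, let $u$ be its last listed node in depth-first preorder. Then $v$ lists the whole path $u_0,\dots,u_j=u$ from the root, and lists no child of $u$.

**Early uses are rare.** Let $\Gamma_v$ be the mass of the rounds $t$ such that no round before $t$ lies in $T_u$. Condition on the marks, on the classes of the nodes visited before round $t$, and on the past labels. Then $v_t$ is fixed, and the class of each unvisited node is uniform among the unused classes. A report lists at most $1/a$ classes, and there are at most $Cn$ nodes. Hence, for large $C_0$,
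$$\mathbb E\sum_v\Gamma_v\le Cn^2/K'\le C/C_0,\tag{9}$$
with $C$ independent of $C_0$.

**Late uses are rare.** For $1\le i\le j$, write $z=u_i$ and $z'=u_{i-1}$. Let $\Lambda_{v,i}$ be the mass of the rounds in $T_{z'}$ after $\tau_z$. Put
$$f_t=\tfrac12\big(p_z\,q_t(z')-p_{z'}\,q_t(z)\big),\qquad Z_v=\Big|\sum_{t\le\tau_z}\pi_t(v)f_t\Big|.$$
Both nodes are listed, so $|\langle f\rangle_v|\le e_v$. If $z$ is marked, then $f_t=0$ for $t>\tau_z$, and so $Z_v\le e_v$. Thus Lemma 2 applies.

Whether or not $z$ is marked, $f_t\ge\frac{a^2}2\mathbf 1\{t\in T_{z'}\}$ for $t>\tau_z$. Hence $\Lambda_{v,i}\le2(e_v+Z_v)/a^2$. Apply the lemma once for each $i$. With $\Lambda_v=\sum_i\Lambda_{v,i}$, we obtain
$$\mathbb E\sum_v\Lambda_v\le Cn\sqrt m\,\varepsilon.\tag{10}$$

On $\mathcal A$, every round lies in $T_{u_0}$. A round that follows a nonempty $T_u$ therefore lies in some $T_{u_{i-1}}$ after $\tau_{u_i}$. So the mass $O_v$ outside $T_u$ satisfies $O_v\le\Gamma_v+\Lambda_v$. If $u$ is a leaf, its only round is also counted in $\Gamma_v$, and $N_v\le\Gamma_v+\Lambda_v$.

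**A report is concentrated on one child.** Now let $u$ be an internal node, and put
$$F_v=\sum_{t\in T_u}\pi_t(v)\,(p_u-q_t(u))_+.$$
The probability of $u$ increases from one child to the next. Let $z$ be the last child under which it is below $p_u$. If there is no such child, then $F_v=0$. Otherwise, only rounds $t\le\tau_z$ contribute to $F_v$. If $z$ is marked, then $q_t(u)\le p_u$ in all rounds, and so $F_v\le e_v$. Lemma 2 gives
$$\mathbb E\sum_vF_v\le Cn\sqrt m\,\varepsilon.\tag{11}$$

Since $q_t(u)=0$ outside $T_u$,
$$\sum_{t\in T_u}\pi_t(v)\,|q_t(u)-p_u|=\langle q(u)-p_u\rangle_v+p_uO_v+2F_v\le e_v+O_v+2F_v.$$
Let $z^*$ be the child under which the probability of $u$ is nearest to $p_u$. Under every other child, the difference is at least $\gamma/(2m)$. The mass $O_v^*$ outside $T_{z^*}$ therefore satisfies
$$O_v^*\le O_v+\frac{2m}\gamma\,(e_v+O_v+2F_v).$$

**That child is a missed class.** The class $z^*$ is unlisted and has probability at least $a+\gamma$ on $T_{z^*}$. Hence $e_v\ge\gamma(N_v-O_v^*)-aO_v^*$, which gives $\gamma N_v\le e_v+O_v^*$.

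We have shown that on $\mathcal A$, every report satisfies
$$N_v\le Cm\,(e_v+\Gamma_v+\Lambda_v+F_v),$$
where undefined terms are zero. Sum over $v$, take expectations, and use (8)–(11):
$$n/2\le Cm^{3/2}n\varepsilon+Cm/C_0.$$
Since $m\le2n$, a large enough $C_0$ makes the last term at most $n/4$. Thus $\varepsilon^2\ge cm^{-3}\ge cn^{-3/(J-1)}$. ∎

## 4 Proof of Proposition 1

We use the following result [12, Theorem 1.7]. For an absolute constant $c>0$, suppose that
$$n\le c\min\big\{\exp(c\varepsilon^{-1/6}),\ K/(\varepsilon^2\log^{12}K)\big\}.$$
Then there is a random sequence $f_1,\dots,f_n\in[0,1]^K$, drawn in advance and with $\|f_t\|_1\le1$, such that every learner choosing distributions $\pi_t$ on $[K]$ from $f_1,\dots,f_{t-1}$ has
$$\mathbb E\max_{\varphi:[K]\to[K]}\frac1n\sum_{t,k}\pi_t(k)\big(f_t(\varphi(k))-f_t(k)\big)\ge\varepsilon.\tag{12}$$
For $K=n^2$ and large $n$, this applies with $\varepsilon$ a small multiple of $\log^{-6}n$.

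Draw $y_t$ from $q_t(k)=f_t(k)+(1-\|f_t\|_1)/K$. Given a forecaster, define a learner by $\pi_t(k)=\mathbb P(k_t=k\mid f_1,\dots,f_{t-1})$.

Differences between coordinates are the same for $q_t$ as for $f_t$. So, given $f_1,\dots,f_n$, the average in (12) for a fixed $\varphi$ is the expectation of
$$\frac1n\sum_t\big(\mathbf 1\{y_t=\varphi(k_t)\}-\mathbf 1\{y_t=k_t\}\big).$$
This quantity is at most $\mathrm{Top}_n$ for every $\varphi$. Hence $\mathbb E[\mathrm{Top}_n]\ge\varepsilon$, and the same bound holds for some fixed label sequence. ∎
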